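# Sharp Budgets for Minimax Linear Regression under Measurement Constraints with Gaussian and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression when only $k$ responses can be measured, at rows chosen in advance and with replacement from an $n\times p$ design matrix. For Gaussian noise, Wang and Singh showed that the minimax risk is within a factor $1+\epsilon$ of a convex relaxation once $k=\Omega(\epsilon^{-2}\kappa\log(n/\epsilon))$, where $\kappa$ is a condition number. Later work reduced the budget to $O(p/\epsilon)$. We determine the order of the worst-case relative gap between the risk and the relaxation.

For Gaussian noise and $k\ge2p$ the gap is $O(\min\{p/k,\,p^{5/2}\kappa^{1/2}/k^2\})$, which is tight when $p\ge2$ and $\kappa\ge128p$. For any other known noise density with finite Fisher information and a finite moment of some positive order, the gap is $\Theta(\omega(\sqrt{p/k}))$ once $k\ge Cp$. Here $\omega$ is the squared $L^2$ modulus of continuity of the derivative of the root density, and the constants depend only on the density. The upper bounds are attained in polynomial time, given samples from the noise law and evaluations of its score.

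## 1. Introduction

Consider the regression model

$$y=X\beta+\xi, \tag{1}$$

with a fixed matrix $X\in\mathbb R^{n\times p}$ of full column rank, an unknown $\beta\in\mathbb R^p$, and i.i.d. noise $\xi_1,\dots,\xi_n$. When responses are expensive, one measures only $k$ of them, and must choose both the rows and the estimator.

Wang & Singh (2016) compared the minimax risk of this problem with the value of a convex program. Their Theorem 3.1 shows that, for Gaussian noise, the two agree up to a factor $1+\epsilon$ when $k=\Omega(\epsilon^{-2}\kappa\log(n/\epsilon))$. The condition number $\kappa$, defined in Section 3, is always at least $p$. The budget was later reduced to $O(p^2/\epsilon)$ (Wang et al., 2017), $O(p/\epsilon^2)$ (Allen-Zhu et al., 2021) and $O(p/\epsilon)$ (Nikolov et al., 2022). The last paper obtains the ratio $k/(k-p+1)$, which is optimal over unrestricted $X$. For a single fixed problem, a rounding loss of order $k^{-2}$ is classical (Pukelsheim, 1993, Chapter 12), with a problem-dependent constant.

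We improve the theorem of Wang and Singh in two ways.

- **The optimal budget in their parameters.** For Gaussian noise, a budget of order $\min\{p/\epsilon,\ p^{5/4}\kappa^{1/4}\epsilon^{-1/2}\}$ suffices. It is necessary in the worst case when $p\ge2$ and $\kappa\ge128p$. The first term is due to Nikolov et al. The second improves on it whenever $\epsilon\ll(p\kappa)^{-1/2}$.
- **Non-Gaussian noise.** The theorem holds for every known noise density with finite Fisher information $J$ and a finite moment of some positive order, with $1/J$ in place of the variance. For each such density we find the worst-case gap up to constants. The required budget is linear in $p$, with no assumption on $X$.

The second result cannot be obtained with least squares, which loses a factor $2$ for Laplace noise and has infinite risk for Cauchy noise. Design guarantees for general responses (Dereziński et al., 2019) are stated in terms of the noise variance and do not reach the constant $1/J$.

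Efficient estimation under non-Gaussian noise has a long history. In the one-dimensional location model, Stone (1974) proved asymptotic efficiency, Fisher (1934) and Efron (1975) studied the second-order loss of information, and Gupta et al. (2022) gave finite-sample bounds through a smoothed Fisher information. Portnoy (1985) and Lei et al. (2018) analyze regression M-estimators in growing dimension, under conditions on the design and the loss. I know of no earlier result that gives the efficient constant for every $X$ with a budget linear in $p$, or that identifies the gap for every such density.

Our estimator builds on one-step estimation (Bickel, 1975) and sample splitting (Schick, 1986). The lower bounds use the weighted information inequality of Bobrovsky et al. (1987).

## 2. A minimax framework

**Definition 2.1** (Noise). A density $q$ on $\mathbb R$ is *regular* if $\phi=\sqrt q$ lies in the Sobolev space $H^1(\mathbb R)$ and $\int|t|^\alpha q(t)\,dt<\infty$ for some $\alpha>0$. Its score is $s=-q'/q$, set to $0$ where $q=0$. Its Fisher information is $J=\mathbb E s(\xi)^2=4\|\phi'\|_2^2$. Its *modulus* is

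$$\omega(h)=\sup_{|u|\le h/\sqrt J}\frac{\|\phi'(\cdot+u)-\phi'\|_2^2}{\|\phi'\|_2^2}.$$

We do not assume symmetry, log-concavity or a finite variance. Translation is continuous in $L^2$, so $\omega(h)\to0$ as $h\to0$. The triangle inequality gives

$$\omega(th)\le\lceil t\rceil^2\omega(h)\le2(1+t^2)\,\omega(h)\qquad(t>0). \tag{2}$$

Since $\omega(1)>0$, it follows that $\omega(h)\ge\omega(1)h^2/4$ for $h\le1$.

**Definition 2.2** (Subsampling model). An algorithm knows $X$ and $q$. It selects $k$ rows of $X$, possibly at random and with repetitions. It then receives one response from (1) for each selection, with independent noise, and returns a possibly randomized estimate $\hat\beta$. We write $\mathcal A(k)$ for the class of these algorithms.

The quantity of interest is

$$R_k(X)=\inf_{\mathcal A(k)}\ \sup_{\beta\in\mathbb R^p}\ \mathbb E|\hat\beta-\beta|^2,$$

where $|\cdot|$ is the Euclidean norm. For Gaussian $q$ this is the problem of Wang & Singh (2016). Repeating rows of $X$ does not change it, so our examples can always be padded to have $n\ge k$. Zero rows are useless and are discarded. Running times count arithmetic operations.

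## 3. Near-optimal subsampling

**The convex relaxation.** Let $x_1,\dots,x_n$ be the rows of $X$. For weights $w\ge0$ put $M(w)=\sum_iw_ix_ix_i^\top$, and define

$$f_{\rm opt}=\min\Big\{\operatorname{tr}M(\pi)^{-1}:\ \pi\ge0,\ \textstyle\sum_i\pi_i=1\Big\}. \tag{3}$$

The optimal matrix $\Sigma^*=M(\pi^*)$ is unique by strict convexity. Set

$$B=\max_i|x_i|,\qquad \kappa(X)=B^2\|(\Sigma^*)^{-1}\|.$$

Both algorithms below first compute, by semidefinite programming, a feasible $\pi$ with value at most $(1+k^{-4})f_{\rm opt}$. Both use the following known rounding result.

**Fact** (Nikolov et al., 2022; in this form, Lau et al., 2024, Theorem 1.3 and Lemma 3.7). *Given a probability vector $\pi$ with $M(\pi)$ invertible and an integer $m\ge p$, a deterministic polynomial-time algorithm finds $m$ rows, with repetitions, whose matrix $A=\sum x_ix_i^\top$ satisfies $\operatorname{tr}A^{-1}\le\operatorname{tr}M(\pi)^{-1}/(m-p+1)$.*

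**The algorithm for Gaussian noise.** By Carathéodory's theorem, replace $k\pi$ with a vector $w\ge0$ that has the same sum, the same matrix $M(w)$, and at most $2p^2$ nonzero entries. Take $\lfloor w_i\rfloor$ copies of row $i$. Fill the remaining places by independent draws, with probabilities proportional to $w_i-\lfloor w_i\rfloor$.

Generate $\lceil2\log_2k\rceil$ such designs, together with the design given by the Fact for $m=k$. Measure the one whose matrix has the smallest trace of the inverse, and apply least squares.

**Theorem 3.1.** *Let the noise be $\mathcal N(0,\sigma^2)$, let $k\ge2p$, and put*

$$\gamma(\kappa)=\min\Big\{\frac pk,\ \frac{p^{5/2}\kappa^{1/2}}{k^2}\Big\}.$$

*There are absolute constants $C,c>0$ such that the following hold.*

*(i) For every $X$ of full column rank,*

$$\frac{\sigma^2}{k}f_{\rm opt}\le R_k(X)\le\big(1+C\gamma(\kappa(X))\big)\frac{\sigma^2}{k}f_{\rm opt}.$$

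*The algorithm above attains the upper bound in time $\mathrm{poly}(n,k)$.*

*(ii) If $p\ge2$ and $\kappa\ge128p$, some $X$ with $\kappa(X)\le\kappa$ has $R_k(X)\ge(1+c\gamma(\kappa))\,\sigma^2f_{\rm opt}/k$.*

**The algorithm for general noise.** Rescale the responses so that $J=1$. Let $r=2\lceil9/\alpha\rceil-1$, and let $\psi_h$ be the score $s$ clipped to $[-1/h,1/h]$.

1. Apply the Fact with $m=\lfloor k/(2r)\rfloor$, and relabel the chosen rows $x_1,\dots,x_m$. Put $A=\sum_{i\le m}x_ix_i^\top$ and $h_i=(x_i^\top A^{-1}x_i)^{1/2}$. Measure each row $2r$ times, and split its responses into two halves of size $r$. Any leftover budget is ignored.
2. Compute a pilot estimate from each half. At each row, take the median of the $r$ responses and subtract the median of $r$ freshly simulated noise values. Regress these $m$ numbers on the rows by least squares.
3. Replace each response $y$ at row $i$ by
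$$x_i^\top\tilde\beta+\psi_{h_i}\big(y-x_i^\top\tilde\beta+h_iU\big).$$
Here $\tilde\beta$ is the pilot from the other half, and $U$ is a fresh uniform variable on $[-1,1]$. Let $\hat\beta_0$ be the least squares fit to all $2rm$ new responses.
4. Run steps 2 and 3 on $k$ independent simulated data sets with $\beta=0$. Output $\hat\beta_0$ minus the average of these $k$ results.

**Theorem 3.2.** *For every regular density $q$ there are constants $C_q,c_q>0$, depending only on $q$, such that the following hold.*

*(i) For every $X$ of full column rank and every $k\ge C_qp$,*

$$\frac{f_{\rm opt}}{kJ}\le R_k(X)\le\Big(1+C_q\,\omega\big(\sqrt{p/k}\big)\Big)\frac{f_{\rm opt}}{kJ}.$$

*The algorithm above attains the upper bound with $\mathrm{poly}(n,k)$ operations, noise samples and score evaluations.*

*(ii) If $q$ is not Gaussian, then for $X=I_p$ and every $k\ge p$,*

$$R_k(X)\ge\Big(1+c_q\,\omega\big(\sqrt{p/k}\big)\Big)\frac{f_{\rm opt}}{kJ}.$$

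The identity matrix has the smallest possible condition number, $\kappa(I_p)=p$. Good conditioning therefore lowers the order of the worst-case gap for Gaussian noise, and for no other regular noise.

## 4. Examples

The table gives the order of the budget that guarantees $R_k(X)\le(1+\epsilon)f_{\rm opt}/(kJ)$ for all $X$ with $\kappa(X)\le\kappa$. It assumes $p\ge2$, $\kappa\ge128p$, and $\epsilon$ below a constant depending on the noise.

| Noise | Order of $\omega(h)$ | Necessary and sufficient budget |
|---|---|---|
| Gaussian | $h^2$ | $\min\{p/\epsilon,\ p^{5/4}\kappa^{1/4}\epsilon^{-1/2}\}$ |
| Logistic, Student $t$, Cauchy | $h^2$ | $p/\epsilon$ |
| Laplace | $h$ | $p/\epsilon^2$ |
| Gamma with shape $a\in(2,4)$ | $h^{a-2}$ | $p/\epsilon^{2/(a-2)}$ |

In the first two rows $\phi''\in L^2$, which gives $\omega(h)=O(h^2)$. For Laplace noise, $\phi'$ has one jump and is otherwise smooth. For Gamma noise, $\phi'(t)$ behaves like $t^{(a-3)/2}$ as $t\downarrow0$. The region $|t|\le2h$ then contributes order $h^{a-2}$, and the rest contributes $O(h^2\int_h^1t^{a-5}dt)=O(h^{a-2})$.

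## Appendix A. An information inequality

In all proofs we rescale so that $J=1$. Then $\mathbb Es(\xi)=0$ and $\mathbb Es(\xi)^2=1$. We write $f=f_{\rm opt}$.

Fix a compactly supported $C^1$ density on $\mathbb R$ with finite Fisher information $I_0$. Let $\Pi_\lambda$ be the prior density under which the coordinates of $\beta/\lambda$ are independent with this density. The next lemma is the weighted van Trees inequality of Bobrovsky et al. (1987).

**Lemma A.1.** *Fix measured rows $x_1,\dots,x_k$ and a vector $v\in\mathbb R^p$. Let $G=G(\xi_1,\dots,\xi_k)$ be bounded and $C^1$ with bounded gradient, and put*

$$W=\sum_i(x_i^\top v)\big(G\,s(\xi_i)-\partial_iG\big).$$

*If $\beta\sim\Pi_\lambda$, every estimator with finite Bayes risk satisfies*

$$\mathbb E\big[(\hat\beta_j-\beta_j)\big(W+G\,\partial_v\log\Pi_\lambda(\beta)\big)\big]=v_j\,\mathbb EG, \tag{4}$$

*and hence*

$$\mathbb E(\hat\beta_j-\beta_j)^2\ge\frac{(v_j\,\mathbb EG)^2}{\mathbb EW^2+I_0|v|^2\lambda^{-2}\,\mathbb EG^2}. \tag{5}$$

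*Proof.* Condition on the internal randomness of the estimator. Multiply the joint density of $(\beta,y)$ by $G$, evaluated at the residuals $y_i-x_i^\top\beta$. The derivative of this product in $\beta$, in direction $v$, is the joint density times $W+G\,\partial_v\log\Pi_\lambda$. Integration by parts in $\beta$ gives (4).

Cauchy–Schwarz then gives (5). The cross term in the denominator vanishes because $\partial_v\log\Pi_\lambda(\beta)$ is centered and independent of the noise. ∎

The selected design is independent of $\beta$, and there are finitely many designs. We may therefore sum (5) over $j$, minimize over designs, and let $\lambda\to\infty$.

For a design with invertible matrix $M$, take $G=1$ and $v=M^{-1}e_j$. The limit of (5) is $(M^{-1})_{jj}$. If $M$ is singular, a vector $v\in\ker M$ gives an infinite limit. Thus

$$R_k(X)\ge\min\Big\{\operatorname{tr}M(z)^{-1}:\ z\in\mathbb Z_{\ge0}^n,\ \textstyle\sum_iz_i=k\Big\}\ge f/k. \tag{6}$$

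This proves the lower bound in part (i) of both theorems.

## Appendix B. Proof of Theorem 3.1

Write $\Sigma=\Sigma^*$. The first-order condition for (3) says that a feasible $\pi$ is optimal exactly when $|M(\pi)^{-1}x_i|^2\le\operatorname{tr}M(\pi)^{-1}$ for all $i$. Define

$$v_i=(k\Sigma)^{-1/2}x_i,\qquad\Gamma=\Sigma^{-1}/f,\qquad\Delta(w)=\sum_iw_iv_iv_i^\top-I.$$

Then $\operatorname{tr}\Gamma=1$ and $v_i^\top\Gamma v_i\le1/k$. Suppose $w\ge0$ has sum $k$ and $M(w)$ is invertible. With $\Delta=\Delta(w)$, the identity $(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}$ gives

$$\frac kf\operatorname{tr}M(w)^{-1}-1=\ell(w)+\operatorname{tr}\big(\Gamma\Delta^2(I+\Delta)^{-1}\big), \tag{7}$$

where $\ell(w)=1-\sum_iw_iv_i^\top\Gamma v_i$. Both terms on the right are nonnegative.

**Upper bound.** Let $\kappa=\kappa(X)$. We have $f\le p\|\Sigma^{-1}\|=p\kappa/B^2$ and $\Sigma\preceq B^2I$. Therefore

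$$|v_i|^2\le\frac{|x_i|\,|\Sigma^{-1}x_i|}{k}\le\frac{B\sqrt f}{k}\le\tau:=\frac{\sqrt{p\kappa}}k,\qquad\Gamma\succeq\frac{I}{p\kappa}.$$

The design from the Fact has relative excess $O(p/k)$. This suffices if $\tau>1/(12p)$, because then $\gamma(\kappa)\ge p/(12k)$. Assume from now on that $\tau\le1/(12p)$. In particular $k\ge12$ and $p\kappa\le k^2$.

For the algorithm's vector $w$, both terms in (7) are at most $k^{-4}$. Each eigenvalue $t$ of $\Delta(w)$ thus satisfies $t^2/(1+t)\le p\kappa k^{-4}\le k^{-2}$. It follows that $\|\Delta(w)\|\le2/k\le1/4$, and then that $\operatorname{tr}(\Gamma\Delta(w)^2)\le2k^{-4}$.

Let $z$ be one random design, and put $\Xi=\Delta(z)-\Delta(w)$. This is a sum of at most $2p^2$ independent matrices, each a centered copy of a random $v_iv_i^\top$. Hence

$$\mathbb E\|\Xi\|_F^2\le2p^2\tau^2\le\frac1{72},\qquad\mathbb E\operatorname{tr}(\Gamma\Xi^2)\le\frac{2p^2\tau}k.$$

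Since $\mathbb Ez=w$, the nonnegative variable $Y=\ell(z)+2\operatorname{tr}(\Gamma\Delta(z)^2)$ has mean at most $5k^{-4}+4p^2\tau/k$.

By Markov's inequality, with probability at least $1/2$ we have both $\|\Xi\|\le1/4$ and $Y\le4\,\mathbb EY$. On this event $\|\Delta(z)\|\le1/2$, so the excess (7) of $z$ is at most

$$Y=O(p^2\tau/k)=O(p^{5/2}\kappa^{1/2}/k^2).$$

All repetitions fail with probability at most $k^{-2}$, and even then the excess is $O(p/k)$. Least squares has risk $\operatorname{tr}M(z)^{-1}$, which proves (i).

**Lower bound.** The example is built from complete graphs, which Nikolov et al. (2022) used for the E-criterion. Set

$$d=\min\{\lfloor p/2\rfloor,\lfloor k/p\rfloor\},\qquad b=\Big\lfloor\frac p{2d}\Big\rfloor,\qquad T=\frac{4k}p\sqrt{\frac{2p}\kappa}.$$

Then $p/4\le bd\le p/2$ and $T\le k/(2p)$. Let $w_1$ be the smallest element of $\{\frac12,\frac32,\dots\}$ with $w_1(d+1)\ge T$. We claim that

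$$T\le w_1(d+1)\le\frac{2k}p,\qquad w_1\le1+\frac{2T}p. \tag{8}$$

The first upper bound follows from $w_1(d+1)\le T+d+1$. For the second, either $d=\lfloor k/p\rfloor$ and $w_1=1/2$, or $d+1\ge p/2$.

Split $\mathbb R^p$ orthogonally into $b$ blocks of dimension $d$ and $p-bd$ single coordinates. Identify each block with the subspace of $\mathbb R^{d+1}$ orthogonal to the all-ones vector. The rows and their weights are as follows.

- Each block has the rows $L(e_i-e_j)/\sqrt2$ for $i<j$, each of weight $w_1$.
- Each single coordinate has its unit vector as a row, of weight $w_0$.

By (8), the blocks have total weight $bd(d+1)w_1/2\le k/2$. Choose $w_0$ so that the overall total is $k$. Then $k/(2p)\le w_0\le2k/p$. Finally, put $L=2w_0/(w_1(d+1))$.

The matrix $M(w)$ equals $Lw_0I$ on the blocks and $w_0I$ on the single coordinates. Every row therefore satisfies $|M(w)^{-1}x|=1/w_0$, and $\operatorname{tr}M(w)^{-1}=k/w_0^2$. By the first-order condition, $w/k$ is optimal.

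From (8) we get $1/2\le L\le\sqrt{\kappa/(2p)}$. Consequently

$$\kappa(X)=\frac k{w_0}\max\{L^2,1/L\}\le2p\max\{L^2,2\}\le\kappa.$$

On each block, $\Gamma$ is the scalar $w_1(d+1)/(2k)$.

Now take any integer design $z$ of size $k$ with $M(z)$ invertible. On a block, $\Delta(z)$ is the graph Laplacian with edge weights $z_{ij}-w_1$, divided by $w_1(d+1)$. Every edge weight has absolute value at least $1/2$. The off-diagonal entries alone show that the Frobenius norm $F$ of this block satisfies $F^2\ge1/(8w_1^2)$.

The trace of $\Delta^2(I+\Delta)^{-1}$ over the block is thus at least $F^2/(1+F)\ge1/(16w_1^2)$. Summing over blocks in (7) and using (8),

$$\frac kf\operatorname{tr}M(z)^{-1}-1\ge\frac{b(d+1)}{32w_1k}\ge\frac{p}{128k(1+2T/p)}\ge c\,\gamma(\kappa).$$

Together with (6), this proves (ii). ∎

## Appendix C. Proof of Theorem 3.2(i)

In this appendix $C$ may depend on $q$, and we assume $k\ge4rp$, so that $m\ge2p$. The proof has three parts. The clipped score is stable under small shifts. The excess variance of the estimator is governed by the leverages $h_i^2$. A near-optimal design places little of its risk on rows of large leverage.

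**Lemma C.1.** *For all $h>0$ and $u\in\mathbb R$,*

$$\big(\mathbb E[\psi_h(\xi+u)-s(\xi)]^2\big)^{1/2}\le C\sqrt{\omega(h)}\,(1+u^2/h^2).$$

*Proof.* Norms in this proof are those of $L^2(\mathbb R)$. Put $\delta=\sqrt{\omega(h)}/2$ and $E_u=\phi(\cdot+u)-\phi-u\phi'$. Then

$$\|\phi'(\cdot+u)-\phi'\|\le\lceil|u|/h\rceil\delta,\qquad\|E_u\|\le|u|\lceil|u|/h\rceil\delta. \tag{9}$$

For $a\ge0$ define $N(a,t)=\min\{|t|,ht^2/a\}$, with $N(0,t)=|t|$. This function is $(1/h)$-Lipschitz in $a$ and $2$-Lipschitz in $t$. We first show that

$$\|N(\phi,\phi')\|\le6\delta. \tag{10}$$

Let $\bar\phi\ge0$ be the average of $\phi(\cdot+u)$ over $|u|\le h$. Then $\bar\phi''=(\phi'(\cdot+h)-\phi'(\cdot-h))/(2h)$, and (9) gives

$$\|\bar\phi-\phi\|\le h\delta,\qquad\|\bar\phi'-\phi'\|\le\delta,\qquad h\|\bar\phi''\|\le\delta.$$

For $a>0$, integrating the derivative of $(\bar\phi')^3/(\bar\phi+a)$ yields

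$$\int\frac{(\bar\phi')^4}{(\bar\phi+a)^2}=3\int\frac{(\bar\phi')^2\bar\phi''}{\bar\phi+a}.$$

Apply Cauchy–Schwarz and let $a\to0$. This gives $\|(\bar\phi')^2/\bar\phi\|\le3\|\bar\phi''\|$, a form of the inequality of Lions & Villani (1995). Hence $\|N(\bar\phi,\bar\phi')\|\le3\delta$, and the Lipschitz bounds give (10).

Since $s\phi=-2\phi'$ almost everywhere, the quantity in the lemma is the norm of

$$\psi_h\,\phi(\cdot-u)+2\phi'(\cdot-u)=(\psi_h\phi+2\phi')-u\psi_h\phi'+\psi_hE_{-u}+2\big(\phi'(\cdot-u)-\phi'\big).$$

We have $N(\phi,\phi')=|\phi'|\min\{1,h|s|/2\}$. So, pointwise,

$$|\psi_h\phi+2\phi'|\le4N(\phi,\phi'),\qquad h|\psi_h\phi'|\le2N(\phi,\phi'),\qquad|\psi_h|\le1/h.$$

The lemma now follows from (9) and (10). ∎

**Lemma C.2.** *The error $Z=\hat\beta_0-\beta$ has a law that does not depend on $\beta$, and*

$$\operatorname{tr}\operatorname{Cov}Z\le\frac{\operatorname{tr}A^{-1}}{2r}+C\sum_{i\le m}|A^{-1}x_i|^2\,\omega(h_i).$$

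*Proof.* **Step 1: the pilots.** The median of $r$ noise values exceeds $t$ in absolute value only if at least $\lceil9/\alpha\rceil$ of them do. This has probability $O(t^{-9})$. The errors $\eta_1,\dots,\eta_m$ of the differences of medians in one half are therefore i.i.d., centered, and have a finite eighth moment.

Let $P_{ij}=x_i^\top A^{-1}x_j$. This is an orthogonal projection, so $\sum_jP_{ij}^2=h_i^2\le1$. The pilot error at row $i$ is

$$u_i=x_i^\top(\tilde\beta-\beta)=(P\eta)_i.$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E(u_i/h_i)^8\le C$.

**Step 2: an orthogonal decomposition.** A modified response at row $i$ equals $x_i^\top\beta+s(\xi)+\rho$, where

$$\rho=u_i+\psi_{h_i}(\xi-u_i+h_iU)-s(\xi)$$

and $u_i$ comes from the other half. Put $M=2rA$ and $S=\sum x_is(\xi)$, with the sum over all measurements. Then

$$Z=M^{-1}S+M^{-1}\sum x_i\rho .$$

In particular, $Z$ is square integrable and does not depend on $\beta$. Apply (4) with $G=1$. The term containing the prior vanishes by independence, leaving $\mathbb EZS^\top=I$. Since $\operatorname{Cov}S=M$, we obtain

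$$\operatorname{Cov}Z=M^{-1}+\operatorname{Cov}\Big(M^{-1}\sum x_i\rho\Big).$$

We bound the last term one coordinate and one half at a time. It suffices to prove that, for any numbers $a_i$,

$$\operatorname{Var}\Big(\sum a_i\rho\Big)\le C\sum_{i\le m}c_i^2,\qquad c_i:=|a_i|\sqrt{\omega(h_i)}, \tag{11}$$

where the sum on the left runs over the measurements in one half.

**Step 3: conditioning on the pilot.** Given the errors $\eta$ of the other half, the variables $\rho$ are independent. By Lemma C.1 and Step 1, the expected conditional variance of $\sum a_i\rho$ is at most $C\sum c_i^2$.

The conditional mean is $rH(\eta)$, where

$$H(\eta)=\sum_ia_i\mu_i(u_i),\qquad\mu_i(u)=\mathbb E_U\,\nu_i(u-h_iU),\qquad\nu_i(u)=u+\mathbb E\psi_{h_i}(\xi-u).$$

Because $q'\in L^1$ and $\psi_{h_i}$ is bounded, $\nu_i$ is $C^1$, with

$$\nu_i'(u)=\mathbb E\big[(s(\xi)-\psi_{h_i}(\xi-u))\,s(\xi)\big].$$

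Also $\mu_i''(u)=(\nu_i'(u+h_i)-\nu_i'(u-h_i))/(2h_i)$. Cauchy–Schwarz and Lemma C.1 give

$$|\mu_i'(u)|+h_i|\mu_i''(u)|\le C\sqrt{\omega(h_i)}\,(1+u^2/h_i^2). \tag{12}$$

**Step 4: the variance of $H$.** Let $\eta^j$ be $\eta$ with its $j$th entry set to zero. Let $K_j$ be the maximum of $|\partial_j^2H|$ on the segment from $\eta^j$ to $\eta$. Then

$$|H(\eta)-H(\eta^j)|\le|\eta_j|\,|\partial_jH(\eta^j)|+\eta_j^2K_j,\qquad|\partial_jH(\eta^j)|\le|\partial_jH(\eta)|+|\eta_j|K_j.$$

Since $\eta_j$ is independent of $\eta^j$, the Efron–Stein inequality gives

$$\operatorname{Var}H\le\sum_j\mathbb E\big(H(\eta)-H(\eta^j)\big)^2\le C\,\mathbb E|\nabla H(\eta)|^2+C\sum_j\mathbb E\big[(\eta_j^2+\eta_j^4)K_j^2\big].$$

The gradient is $P$ applied to the vector $(a_i\mu_i'(u_i))_i$. By (12) and $\|P\|\le1$, the first term is at most $C\sum c_i^2$.

Along the segment, $u_i$ moves by at most $|P_{ij}\eta_j|\le h_i|\eta_j|$. So (12) gives

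$$K_j\le C\sum_iP_{ij}^2\,\frac{c_i}{h_i}\Big(1+\frac{u_i^2}{h_i^2}+\eta_j^2\Big).$$

By the inequalities of Minkowski and Hölder and the eighth-moment bounds, the second term is at most a constant times

$$\sum_j\Big(\sum_iP_{ij}^2\frac{c_i}{h_i}\Big)^2\le\sum_j\Big(\sum_iP_{ij}^2\Big)\Big(\sum_iP_{ij}^2\frac{c_i^2}{h_i^2}\Big)\le\sum_ic_i^2.$$

This proves (11). ∎

**Lemma C.3.** *The design in step 1 of the algorithm satisfies*

$$\sum_{i\le m}|A^{-1}x_i|^2\,\omega(h_i)\le C\,\omega\big(\sqrt{p/k}\big)\,\frac fk.$$

*Proof.* By the Fact, $\operatorname{tr}A^{-1}\le(1+Cp/m)f/m$. Put $A'=\sum_ih_i^2x_ix_i^\top$, so that $0\preceq A'\preceq A$. Since $1/(1+t)\le1-t/2$ on $[0,1]$,

$$(A+A')^{-1}\preceq A^{-1}-\tfrac12A^{-1}A'A^{-1}.$$

The matrix $A+A'$ comes from nonnegative weights with total $m+\sum h_i^2=m+p$. The trace of its inverse is therefore at least $f/(m+p)$. Taking traces,

$$\sum_ih_i^2|A^{-1}x_i|^2\le2\Big(\operatorname{tr}A^{-1}-\frac f{m+p}\Big)\le\frac{Cpf}{m^2}.$$

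By (2), $\omega(h_i)\le2(1+kh_i^2/p)\,\omega(\sqrt{p/k})$. Sum over $i$, using $\sum_i|A^{-1}x_i|^2=\operatorname{tr}A^{-1}$ and $k\le4rm$. ∎

The final error of the algorithm is $Z$ minus the average of $k$ independent copies of $Z$. Its mean square is $(1+1/k)\operatorname{tr}\operatorname{Cov}Z$. By Lemmas C.2 and C.3, this is at most

$$\Big(1+\frac{Cp}k+C\omega\big(\sqrt{p/k}\big)\Big)\frac fk .$$

Finally, $p/k\le C\omega(\sqrt{p/k})$ by the remark after (2). ∎

## Appendix D. Proof of Theorem 3.2(ii)

Here $\mathbb E$ and $\|\cdot\|_q$ refer to the density $q$, and $\Omega$ is the open set $\{q>0\}$. We use the integration by parts formula

$$\mathbb E[sG]=\mathbb E[G'], \tag{13}$$

which holds when $G$ is locally absolutely continuous on $\Omega$ and $G,G'\in L^2(q)$. For bounded $G$, integrate $(Gq)'$ over each component of $\Omega$; the density tends to zero at both ends. The general case follows by clipping $G$ and passing to the limit.

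Let $\mathcal G=\{g_0-\mathbb Eg_0:g_0\in C_c^\infty(\Omega)\}$, and write $Dg=gs-g'$. By (13), $Dg$ is centered. For $t>0$ define

$$Q(t)=\inf_{g\in\mathcal G}\big\{\mathbb E(s+Dg)^2+2t\,\mathbb Eg^2\big\}.$$

The function $Q$ is nondecreasing and at most $1$.

**Lemma D.1.** *For $X=I_p$ and $k\ge p$,*

$$R_k(X)\ge\Big(1+\frac{1-Q(2k/p)}2\Big)\frac fk.$$

*Proof.* Here $f=p^2$. Suppose coordinate $j$ is measured $k_j\ge1$ times, with noise $\xi_1,\dots,\xi_{k_j}$. An unmeasured coordinate gives an infinite bound. Apply Lemma A.1 with $v=e_j$ and $G=1+\sum_lg(\xi_l)$, where $g\in\mathcal G$. Then $\mathbb EG=1$ and

$$W=\sum_l(s+Dg)(\xi_l)+\sum_{l\ne l'}g(\xi_l)s(\xi_{l'}).$$

The functions $s$, $g$ and $Dg$ are centered, so the two sums are orthogonal. Hence

$$\mathbb EW^2=k_j\mathbb E(s+Dg)^2+k_j(k_j-1)\big(\mathbb Eg^2+(\mathbb Egs)^2\big)\le k_j\big(\mathbb E(s+Dg)^2+2k_j\mathbb Eg^2\big).$$

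Letting $\lambda\to\infty$ and optimizing over $g$, we get

$$R_k(X)\ge\min_{k_1+\dots+k_p=k}\ \sum_j\frac1{k_jQ(k_j)}\ge\min_{k_1+\dots+k_p=k}\ \frac1k\Big(\sum_jQ(k_j)^{-1/2}\Big)^2.$$

At least half of the $k_j$ are at most $2k/p$, and $Q^{-1/2}\ge1+(1-Q)/2$. The last sum is therefore at least $p\,(1+(1-Q(2k/p))/4)$. ∎

**Lemma D.2.** *For every $t\ge1$,*

$$\omega(t^{-1/2})\le200\big(2(1-Q(t))+1/t\big).$$

*If $q$ is not Gaussian, then also $1-Q(t)\ge c/t$ for all $t\ge1$, where $c>0$ depends only on $q$.*

*Proof.* **Step 1: a smooth approximation to the score.** Write $Q=Q(t)$ and $h=t^{-1/2}$. Consider the Hilbert space of pairs in $L^2(q)\times L^2(q)$ whose second entry is centered. Let $V$ be the closure of $\{(Dg,\sqrt{2t}\,g):g\in\mathcal G\}$. Then $Q$ is the squared distance from $(s,0)$ to $V$.

Let $(\psi,\chi)$ be the component of $(s,0)$ orthogonal to $V$. It satisfies

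$$\mathbb E\psi s=Q,\qquad\mathbb E(s-\psi)^2+\mathbb E\chi^2=1-Q.$$

Orthogonality to the element of $V$ built from $g_0-\mathbb Eg_0$ reads

$$-\int\psi\,(g_0q)'=\int\big(Q-\sqrt{2t}\,\chi\big)\,g_0q.$$

By approximation, this extends to all $g_0\in H^1$ with compact support in $\Omega$. It thus holds whenever $g_0q$ is a smooth test function on $\Omega$. So $\psi$ is locally absolutely continuous on $\Omega$, with

$$\psi'=Q-\sqrt{2t}\,\chi. \tag{14}$$

Put $K=2(1-Q)+1/t$. Since $\chi$ is centered, we have shown that

$$\|s-\psi\|_q\le\sqrt K,\qquad h\|\psi'\|_q\le\sqrt K.$$

**Step 2: large values of $\psi$.** Let $N=|\psi|\min\{1,h|\psi|\}$ and $G=\psi\min\{1,h^2\psi^2\}$. Then $\psi G=N^2$, $|G|\le N$, and $|G'|\le3h|\psi'|N$. Also $|G'|\le3|\psi'|$, so (13) applies and gives

$$\|N\|_q^2=\mathbb E(\psi-s)G+\mathbb EG'\le4\sqrt K\,\|N\|_q.$$

Hence $\|N\|_q\le4\sqrt K$.

**Step 3: the modulus.** Let $\bar\psi$ be $\psi$ clipped to $[-1/h,1/h]$. Define $\zeta=\bar\psi\phi$ on $\Omega$ and $\zeta=0$ elsewhere. The function $\zeta$ vanishes at the finite endpoints of the components of $\Omega$. It therefore belongs to $H^1(\mathbb R)$, with $\zeta'=\bar\psi'\phi-\bar\psi s\phi/2$.

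Using $|\psi-\bar\psi|\le N$, $h|\bar\psi\psi|=N$ and $h|\bar\psi|\le1$, we obtain

$$\|s\phi-\zeta\|_2\le5\sqrt K,\qquad h\|\zeta'\|_2\le\sqrt K+\tfrac12\big(\|N\|_q+\|s-\psi\|_q\big)\le\tfrac72\sqrt K.$$

Recall that $s\phi=-2\phi'$ has norm $1$. Translating by at most $h$ gives

$$\sqrt{\omega(h)}\le2\|s\phi-\zeta\|_2+h\|\zeta'\|_2\le13.5\sqrt K,$$

which is the first claim.

**Step 4: non-Gaussian densities.** Suppose that $\mathbb E[s\,Dg]=0$ for all $g\in\mathcal G$. Then $(s,0)\perp V$, so $\psi=s$, $\chi=0$ and $Q=1$. By (14), $s'=1$ on $\Omega$. On each component of $\Omega$, the density is then a positive multiple of a Gaussian density. Continuity of $q$ forces $\Omega=\mathbb R$, so $q$ is Gaussian.

If $q$ is not Gaussian, we can therefore fix $g\in\mathcal G$ with $\mathbb E[s\,Dg]\ne0$. Optimizing over scalar multiples of this $g$ gives

$$1-Q(t)\ge\frac{(\mathbb E[s\,Dg])^2}{\mathbb E(Dg)^2+2t\,\mathbb Eg^2}\ge\frac ct.\qquad∎$$

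For non-Gaussian $q$, the two parts of Lemma D.2 together give $1-Q(t)\ge c'\omega(t^{-1/2})$ for all $t\ge1$. Take $t=2k/p$. By (2), $\omega(\sqrt{p/(2k)})\ge\omega(\sqrt{p/k})/4$. Lemma D.1 now proves Theorem 3.2(ii). ∎
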